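# Rounding Feasible Solutions of Linear Programs to Vertices in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given any rational linear program with finite optimum, and a feasible solution, we find a basic feasible solution of no greater cost in subpolynomial parallel time. The algorithm is Las Vegas. On inputs of $N$ bits it uses $N^{O(1)}$ processors and expected time $2^{O(\log^{3/4}N\log\log N)}$. The output is an exact vertex, and no assumption is made on signs, sparsity, conditioning or degeneracy. As consequences we obtain, within the same bounds, exact Carathéodory representations from given convex combinations, $(1\pm\varepsilon)$-optimal vertices of positive linear programs for fixed $\varepsilon$, and fractional schedules with few split jobs under arbitrary linear side constraints. Whether the problem is in RNC remains open.

## 1 Introduction

Many approximation algorithms need a vertex of a linear program. The algorithms of Potts [22] and of Lenstra, Shmoys and Tardos [16] for Scheduling Unrelated Parallel Machines are standard examples: at a vertex, only a few jobs are split between machines.

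Serna and Xhafa [24] observed that this method does not carry over directly to parallel computation. Positive linear programs can be approximated in NC [19], but solving them exactly is P-complete [25], and an approximate solution need not be a vertex. They turned to randomized rounding [23], for a fixed number of machines. For makespan, ratio $2+\varepsilon$ is now known in polylogarithmic time for any number of machines, through the matching structure of that problem [26, 17, 5]. The general obstacle has remained.

Vertex arguments seldom need an *optimal* vertex. It is enough to have one that is as good as a feasible solution already in hand. The classical way to get it is to move to the boundary, keep the new tight constraint, and repeat. This takes one round for each dimension. Its sequential complexity is well studied [20, 3]. One can also solve the program from scratch, in depth $\tilde O(\sqrt{\mathrm{rank}}\,L)$ for bit complexity $L$ [15]. We know of no published bound for general programs that is below a fixed power of the input size.

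In this paper we prove that parallel time $N^{o(1)}$ suffices (Theorem 14).

The proof runs as follows. In a $d$-dimensional polytope we make $d/N^{o(1)}$ independent constraints exactly tight at once, and then repeat on the resulting face.

First we find many constraints whose slacks can be varied independently over a very wide range. For this we tighten a sample of the constraints by random amounts and walk towards a corner. These slacks cannot simply be set to zero, because other constraints may cut the corner at exponentially small scales.

We remove those constraints in levels. Fixing most slacks at random values makes the sign of every constraint depend on a few variables. We then fix a very sparse set of variables at small values, so that they force lower bounds on many others. A constraint that does not involve the fixed variables is now implied by these bounds, except on a sparse family of forbidden sets. Each level reduces the number of relevant constraints much more than the number of variables. The forbidden sets are all avoided by one random choice at the end.

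Several ingredients adapt known ideas. Constraint sampling comes from Haussler and Welzl [12] and Clarkson [7]. Our walk is related to the Dikin walk [13] and to that of Lovett and Meka [18]. Reducing arity by sampling is used by Bercea et al. [4]. Lemma 4 is close to results on hypergraph independent sets [2, 14, 10]. The time bound in [10] is $(\log N)^{2^{O(r)}}$ for rank $r$, which is too large for our parameters, so we prove what we need. That proof uses the random greedy order, as in [6], and minimal fragments, as in [21]. The duality between covers and spread weights in Lemma 9 is Talagrand's; see [9].

### Preliminaries

Throughout, $N$ is sufficiently large, all lists have length $N^{O(1)}$, and all algorithms use $N^{O(1)}$ processors. We use freely that rational linear algebra is in NC. We also need three known results.

**Theorem 1.** [19] *A packing or covering linear program can be solved within a factor $1\pm\varepsilon$ in parallel time polynomial in $(\log N)/\varepsilon$.*

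**Theorem 2.** [8] *Let $a_1,\dots,a_n$ span $\mathbb R^d$. With $O(\varepsilon^{-1}\log n)$ successive matrix inversions one finds $w\ge0$ such that $\sum_k w_k=d$ and $a_k^T(\sum_i w_ia_ia_i^T)^{-1}a_k\le1+\varepsilon$ for all $k$.*

The iteration in [8] tolerates small relative errors, so its weights can be kept rounded.

**Theorem 3.** [11, 1] *Take a CNF of width $r$ on $m$ variables. Leave a random set of $\lfloor m/(14r)\rfloor$ variables free and assign the others uniformly at random. The canonical decision tree of the resulting formula has depth at least $s$ with probability at most $2^{-s}$.*

The canonical tree repeatedly queries the free variables of the first clause not yet satisfied.

Put $\lambda=\lceil\log_2N\rceil$. Let $r$ be the power of two in $[\sqrt\lambda,2\sqrt\lambda)$, and let
$$K=2^{\lceil\lambda^{3/4}\log_2\lambda\rceil}.$$
The symbol $\Lambda$ denotes a quantity $2^{O(\sqrt\lambda\log\lambda)}$, and $c_0$ a sufficiently large absolute constant. Both may change between occurrences. Our two main loops have $O(\lambda/\log K)$ iterations each, and
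$$\Lambda^{O(\lambda/\log K)}=K^{o(1)}.\tag{1}$$

"With high probability" (w.h.p.) means with probability $1-O(1/N)$. A procedure is *admissible* if it runs in time $K^{O(1)}$ and succeeds with probability at least $1/\Lambda$. Runs that exceed their resource bounds are aborted. We often use that a random variable in $[0,m]$ with mean at least $\alpha m$ is at least $\alpha m/2$ with probability at least $\alpha/2$. Bit lengths are treated in Section 6.

## 2 Polytopes and Frames

We work with a bounded polytope
$$P=\{x\in\mathbb R^d:\varphi_k(x)\ge0,\ k=1,\dots,n\}$$
and an *interior point*, at which all the $\varphi_k$ are positive. The affine functions $\varphi_k$ are called *rows*.

A *frame* consists of an affine subspace, a set $V$ of rows, and numbers $h_v>0$, such that the *variables* $y_v=\varphi_v/h_v$ $(v\in V)$ are coordinates on the subspace. To *freeze* a variable is to fix its value and remove it from $V$. The frame is *$\ell$-free* if $[\ell,1]^V\subseteq P$.

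If $y\in P$ and $s$ of its coordinates in a frame are zero, then $y$ lies on a face of codimension at least $s$. Our goal is such a point with $s\ge d/K^2$. We may assume that $d\ge K^3$ initially. By (1), all the subspaces and frames constructed below then have dimension at least $K^2$.

## 3 Three Auxiliary Procedures

A set $Y$ is *independent* in a hypergraph if it contains no edge. Its *fragments* are the inclusion-minimal sets among the $e\setminus Y$, where $e$ ranges over the edges. Every edge contains a fragment. A vertex $v$ is *blocked* if $\{v\}$ is a fragment.

**Lemma 4.** *Let a hypergraph have nonempty edges of size at most $r$, and let $1/N\le t\le1$. Let $U$ contain each vertex independently with probability $1-e^{-t}$. In time $\Lambda$ we can find, w.h.p., a maximal independent subset $Y$ of $U$ such that, for every $j\ge1$, each vertex lies in at most $(\lambda^3/t)^j$ fragments of size $j+1$.*

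*Proof.* Give the vertices independent exponential arrival times of mean 1. Accept an arriving vertex if the accepted set stays independent, and let $I_s$ be the accepted set at time $s$. Take $U$ to be the set of arrivals up to time $t$, and $Y=I_t$.

*Step 1.* For a set $S$, let $X_s(S)=\emptyset$ if $I_s\cup S$ is dependent. Otherwise let $X_s(S)$ consist of the vertices $v\notin S$ that have not yet arrived, with $I_s\cup\{v\}$ independent and $I_s\cup S\cup\{v\}$ dependent. We claim that for $x>0$,
$$\Pr[|X_s(S)|\ge x]\le3e^{-xs/(8r)}.\tag{2}$$

Condition on $I_s$, and on the vertices rejected by time $s$ together with their arrival times. This determines $X_s(S)$. Moving accepted vertices earlier changes no decision. Hence the arrival times of $I_s$ have a density that is nonincreasing in each coordinate.

Put $\alpha=1-1/(2r)$. For $F\subseteq I_s$ with $|F|\le r$, scaling the coordinates in $F$ by $\alpha$ shows that $F\subseteq I_{\alpha s}$ with probability at least $\alpha^r\ge1/2$. Each $v\in X_s(S)$ has such a set $F$ with $F\cup S\cup\{v\}$ dependent. So, with conditional probability at least $1/3$, a quarter of $X_s(S)$ belongs to $X_u(S)$ for all $u\in[\alpha s,s]$.

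On the other hand, members of $X_u(S)$ arrive at total rate $|X_u(S)|$, and the first such arrival empties the set forever. Its size therefore stays at least $x/4$ throughout $[\alpha s,s]$ with probability at most $e^{-xs/(8r)}$. This proves (2).

*Step 2.* Fix $s\in[N^{-O(1)},1]$, and put $L=c_0r^2\lambda$ and $\delta=s/(2rL)$. We show that, except with probability $N^{-2}$, for every nonempty $S$ and every $j\ge1$,
$$\text{at most }(16/\delta)^j\text{ fragments }E\supset S\text{ of }I_s\text{ have }|E\setminus S|=j.\tag{3}$$

Call an arrival in $[s,2s]$ *exceptional* if, just before it, the vertex belongs to some $X_u(S')$ of size greater than $L/s$, with $|S'|\le r$. By (2), an exceptional arrival occurs with probability at most $\epsilon=N^{O(r)}e^{-L/(8r)}$. Except with probability $\sqrt\epsilon$, its conditional probability given the history up to time $s$ is at most $\sqrt\epsilon$. Fix such a history.

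Let $E$ be as in (3). None of its vertices has arrived, since rejected vertices are blocked. Let $F_E$ be the event that, during $(s,s+\delta]$:

- all of $E\setminus S$ arrives and none of $S$ arrives;
- no vertex outside $E$ arrives while it belongs to $X_u(E\setminus\{b\})$ for some $b\in E$.

The first condition has probability at least $(\delta/2)^j/2$. Given the arrival times of $E$, a nonexceptional arrival violates the second with probability at most $\delta rL/s=1/2$. Hence
$$\Pr[F_E]\ge(\delta/2)^j/4-\sqrt\epsilon\ge(\delta/16)^j.$$

On $F_E$, the set $I_u\cup(E\setminus\{b\})$ stays independent for every $b\in E$ that has not arrived. In particular, all of $E\setminus S$ is accepted. Suppose that $F_E$ and $F_{E'}$ both hold for $E\ne E'$. Let $a$ be the last vertex of $E\triangle E'$ to arrive, say $a\in E$. Just before its arrival, $I_u\cup(E\setminus\{a\})$ contains the dependent set $I_s\cup E'$, a contradiction. So the events $F_E$ are disjoint, and (3) follows. Taking $s=t$ and $|S|=1$ gives the stated bound.

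*Step 3.* It remains to compute $I_t$. W.h.p. nothing arrives before time $N^{-c_0}$. Put $i=c_0\lambda$, and advance from time $s$ to time $s+\delta'$, where $\delta'=\delta/(64(2ri)^r)$.

The decisions in this window depend only on the fragments of $I_s$ all of whose vertices arrive in it. Consider the connected components of these fragments. A component with more than $ri$ vertices contains a starting vertex and a sequence of $i$ fragments, each meeting the earlier vertices and adding new ones. There are at most $(2ri)^r$ choices for each intersection. By (3), the expected number of such sequences is at most
$$N^{O(1)}\Big((2ri)^r\sum_{j\ge1}(16\delta'/\delta)^j\Big)^i\le N^{O(1)}2^{-i}.$$
We process the components in parallel, each one sequentially. There are $\lambda^{O(r)}=\Lambda$ windows. □

**Lemma 5.** *Given vectors spanning $\mathbb R^d$, we can find w.h.p., in polylogarithmic time, a basis among them in which all the vectors have coefficients of absolute value at most $\kappa=2^{O(\lambda^2)}$.*

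*Proof.* Use the inner product in which $\sum_ka_ka_k^T$ is the identity. Draw $\lceil d/100\rceil$ vectors independently, with probabilities $\|a_k\|^2/d$. Keep a draw if its distance from the span of the other draws is at least $1/(2\sqrt n)$.

The squared distances of all $n$ vectors from that span sum to at least $0.99d$. Those below the threshold contribute at most $1/4$. So each draw is kept with probability at least $0.7$. By parallel repetition we obtain a kept set $S$ of size at least $d/200$. Any vector $z$ in its span has coefficients at most $2\sqrt n\|z\|$.

Recurse modulo the span of $S$, obtaining a coefficient bound $\kappa'$. Since all $\|a_k\|\le1$, the union of the two sets has coefficient bound $2\sqrt n(1+d\kappa')$. The recursion has depth $O(\log d)$. □

**Lemma 6.** *Let a bounded polytope in $\mathbb R^d$ have rows $s_k$ and interior point $x_0$. Let $G(x)$ be the matrix with rows $\nabla s_k/s_k(x)$, and let $\lambda^8\le\mu\le K^{O(1)}$. In time $K^{O(1)}$ we can find, w.h.p., a point $x$ such that:*

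a) *$e^{-2\mu}\le s_k(x)/s_k(x_0)\le e^{\mu}$ for all $k$;*

b) *every subspace on which $\|G(x)z\|\le e^{\mu/2}\|G(x_0)z\|$ has dimension $o(d)$.*

*Proof.* Put $\delta=\lambda^{-2}$ and take $T=\lceil2\mu/\delta^2\rceil$ steps. At each step apply Theorem 2 to the rows of $G=G(x)$ with error $\delta^3$. Let $W=\operatorname{diag}(w)$, draw a uniform sign vector $\chi$, and put
$$z=(G^TWG)^{-1}G^TW^{1/2}\chi,\qquad g=Gz.$$
Each $g_k$ has mean zero and variance $\omega_k\le1+\delta^3$. Moreover $\sum w_k\omega_k=d$, so $\sum w_k\omega_k^2\ge d$.

If $\|g\|_\infty>\lambda$, replace $z$ and $g$ by zero. This preserves the means and, by Hoeffding's inequality, changes the variances by $o(1)$. Move to $x+\delta z$. Then $\ln s_k$ decreases by $D_k=-\ln(1+\delta g_k)$, where
$$|D_k|\le1,\qquad \mathbb E D_k=(\omega_k+o(1))\delta^2/2.$$

Define
$$\Phi(x)=\max\Big\{\tfrac12\ln\det(G(x)^TW'G(x)):w'\ge0,\ \sum_k w'_k=d\Big\}.$$
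By the arithmetic–geometric mean inequality, the computed weights attain this maximum up to $d\delta^3/2$. By the Cauchy–Binet formula, the function $u\mapsto\frac12\ln\det(G^TW\operatorname{diag}(e^{2u})G)$ is convex. Its gradient at zero is $(w_k\omega_k)_k$. So one step increases $\Phi$ by at least
$$\sum_kw_k\omega_kD_k-d\delta^3/2,$$
which has mean at least $(1-o(1))d\delta^2/2$.

Apply Azuma's inequality with deviation $\lambda\sqrt T=o(\mu)$. W.h.p., each $\ln s_k$ decreases in total by an amount between $-o(\mu)$ and $(1+o(1))\mu$, while $\Phi$ increases by at least $(1-o(1))\mu d$. This gives a).

Choose coordinates in which $G(x_0)$ has orthonormal columns. The function $\Phi$ differs from $\frac12\ln\det G^TG$ by $O(d\lambda)$. Hence the logarithms of the singular values of $G(x)$ sum to at least $(1-o(1))\mu d$. Each is at most $(1+o(1))\mu$, so only $o(d)$ of them are at most $\mu/2$. This gives b).

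Rounding the square roots and the iterates to polynomially many bits does not affect these estimates. □

## 4 Finding a Free Frame from an Interior Point

Let $\ell_0=2^{-\lambda^6}$.

**Proposition 7.** *Given $P$ with $d\ge K^2$ and an interior point $x_0$, an admissible procedure finds one of the following:*

a) *an $\ell_0$-free frame with at least $d/\Lambda$ variables;*

b) *an affine subspace $S$ of dimension $d'\ge d/\Lambda$, at most $n/K+d'+1$ rows that describe $P\cap S$ within $S$, and an interior point for this description.*

*If $n\le Kd$, it finds a).*

*Proof.* Normalize so that $\varphi_k(x_0)=1$. Put each row into a set $R$ independently with probability $\min\{1,10Kd\ln(n+1)/n\}$. W.h.p. $|R|=O(Kd\lambda)$.

A *box* is given by $d$ rows with independent gradients and a closed interval for each of them. A row *cuts* a box if it is negative somewhere on it. Once the $d$ rows are chosen, the minimum of any row on the box is affine in the $2d$ endpoints. So there are at most $(n+1)^{3d}$ possible sets of cutting rows. By a union bound, w.h.p.
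$$\text{a box cut by no row of }R\text{ is cut by at most }n/K\text{ rows.}\tag{4}$$

*Walking to random floors.* Put $M=2^{\lambda^7}$ and $\sigma=K^{c_0}$. Give each $k\in R$ an independent *floor* $\eta_k$, uniform on $\{M^{-1},\dots,M^{-\sigma}\}$. Put $\eta_k=0$ for the other rows. Apply Lemma 6 to the rows $s_k=\varphi_k-\eta_k$ with $\mu=2(\sigma+2)\ln M$, obtaining $x$. Say that $k\in R$ is *at its floor* if $\varphi_k(x)\le2\eta_k$.

Apply Lemma 5 to the vectors $\nabla\varphi_k/\varphi_k(x)$, after multiplying those of $R$ by $\beta=4d^2\kappa$. Let $B$ be the basis found, and $O=B\setminus R$. With $\varphi_0\equiv1$, write
$$\varphi_k=\sum_{v\in B\cup\{0\}}\alpha_{kv}\varphi_v,\qquad a_{kv}=\alpha_{kv}\frac{\varphi_v(x)}{\varphi_k(x)}.$$
Then $\sum_va_{kv}=1$ and $|a_{kv}|\le2^{O(\lambda^2)}\le M$. For $k\in R$ and $v\in O$ we have $|a_{kv}|\le1/(4d^2)$.

For $v\in B$, choose $h_v=\xi_v\varphi_v(x)$ independently and uniformly from a dyadic grid, with $1\le\xi_v\le1+2^{-\lambda^3}$ and spacing $\Theta(1/M)$ in $\xi_v$. In the frame $y_v=\varphi_v/h_v$,
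$$\varphi_k/\varphi_k(x)=a_{k0}+\sum_{v\in B}a_{kv}\xi_vy_v.\tag{5}$$
This is at least $3/4$ at $y=\mathbf 1$.

*Case 1: $|O|\ge d/\lambda$.* Freeze $B\setminus O$ at 1. No row of $R$ cuts $[0,d]^O$, since (5) changes there by at most $1/2$. Take the hyperplane $\sum_{v\in O}y_v=|O|$. On it, the rows of $O$ confine $y$ to the box. These rows and the cutting rows therefore describe the section, and (4) gives b).

*Case 2: $|O|<d/\lambda$.* We first show that at least $0.99d$ rows are at their floors. Consider a direction $z$ that keeps those rows and the rows of $O$ constant. The relative change of any row of $R$ along $z$ is at most $M^\sigma\|G(x_0)z\|$. Expanding in $B$, the relative change of any row is at most $dM$ times this bound. A row not at its floor has $s_k(x)\ge\varphi_k(x)/2$. Hence $\|G(x)z\|\le M^{\sigma+2}\|G(x_0)z\|$, and the claim follows from Lemma 6 b).

Call an index $v\in B\cup\{0\}$ *significant* for $k$ if $|a_{kv}|\ge1/M$. Call $v\in B$ *isolated* if no row of $R$ has both $v$ and another index significant. We claim that, w.h.p.:

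(i) fewer than $0.2d$ variables are not isolated;

(ii) any family of disjoint $\lambda$-subsets of $B$, each significant for some one row, covers fewer than $0.2d$ variables.

We prove this by counting. The *level* of a row is $\lfloor\log_M\varphi_k(x)\rfloor$. By Lemma 6 a) it has $O(\sigma)$ possible values.

Suppose that (i) fails. Join two indices if they are significant for a common row of $R$, and two-colour a spanning forest of this graph. We obtain $E\subseteq B$ with $|E|\ge0.1d$, each member of which shares a row of $R$ with an index outside $E$. Let $Q$ consist of one such row for each member. Record $B$, $E$, $Q$ and the levels of $B\setminus E$. For $k\in Q$, the quantity $\max_{u\notin E}|\alpha_{ku}|\varphi_u(x)$ is within a factor $M$ of $\varphi_k(x)$. So the record determines the levels of $Q$ up to $O(1)$.

Suppose that (ii) fails. Let $E$ be the union of the sets, and let $Q$ consist of their at most $d/\lambda$ rows. Record $B$, $E$, $Q$ and the levels of $(B\setminus E)\cup Q$.

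In both cases, for $v\in E$, the quantity $\min_{k\in Q}\varphi_k(x)/|\alpha_{kv}|$ is within a factor $M$ of $\varphi_v(x)$. For every row $k$, the quantity $\max_v|\alpha_{kv}|\varphi_v(x)$ is within a factor $M$ of $\varphi_k(x)$. Thus the record predicts all levels up to $O(1)$.

The sets $B$ and $Q$ have at most $d$ rows each, of which at most $d/\lambda$ lie outside $R$. Given $R$, the number of possible records is therefore at most $K^{O(d)}\sigma^{0.9d}$. For a fixed record, the probability that $0.99d$ floors agree with its predictions is at most $K^{O(d)}\sigma^{-0.99d}$. Since $\sigma=K^{c_0}$, a union bound proves (i) and (ii).

*Choosing the variables.* Remove from the isolated variables the union of a maximal family as in (ii). At least $0.6d$ variables remain, and fewer than $\lambda$ of them are significant for any one row. So the following packing program, over the isolated variables, has value at least $0.6d$:
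$$\max\sum_v z_v\quad\text{subject to}\quad 0\le z_v\le1,\qquad\sum_{v\text{ significant for }k}z_v\le\lambda\quad(k=1,\dots,n).$$
Solve it within a factor 2, and put each $v$ into $V$ independently with probability $2^{-c_0r}z_v$. W.h.p. $|V|\ge d/\Lambda$, and each row has at most $r$ significant variables in $V$. Freeze $B\setminus V$ at 1.

No row of $R$ cuts $[\ell_0,d]^V$. Indeed, on this box its expression (5) is within $O(d^2/M)$ either of its value at $\mathbf 1$, or of a single term $\xi_vy_v$.

Let $\psi_k$ be (5) with the insignificant variables of $V$ set to zero. On $[0,d]^V$ this changes (5) by at most $2d^2/M$. W.h.p.,
$$|\psi_k|\ge3d^2/M\quad\text{on }\{\ell_0,1\}^V,\text{ for all }k.\tag{6}$$
To see this, note that $\psi_k\ge7/8$ there if $|a_{kv}|<1/(8d)$ for all $v\in B$. Otherwise one random factor $\xi_v$ spreads each of the at most $2^r$ values of $\psi_k$ over an interval of length at least $\ell_02^{-\lambda^3}/(8d)$, and a union bound applies.

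*Conclusion of Case 2.* For each row $k$, declare a set $A$ of its significant variables in $V$ to be an edge if $\psi_k<0$ when $y=\ell_0$ on $A$ and $y=1$ elsewhere. These edges are nonempty. Apply Lemma 4 with $t=1$. W.h.p. either $|Y|\ge|V|/4$, or at least $|V|/4$ variables are blocked.

In the first case freeze $V\setminus Y$ at 1. By (6), all corners of $[\ell_0,1]^Y$ lie in $P$, which gives a).

In the second case choose, for each blocked $v$, an edge $A_v$ with $A_v\setminus Y=\{v\}$, and let $k_v$ be its row. Mark each variable with probability $1/2$. Let $J$ consist of the blocked $v$ for which the marked significant variables of $k_v$ are exactly $A_v$. Then $\mathbb E|J|\ge2^{-r}|V|/4$. Freeze the marked members of $Y$ at $\ell_0$, and all other variables outside $J$ at 1.

By (6), $y_J=\mathbf 1$ is an interior point. The only significant variable of $k_v$ in $J$ is $v$, and on $[0,d]^J$ this row forces $y_v>\ell_0$. Hence, on the hyperplane $\sum_{v\in J}y_v=|J|$, the rows of $J$ and the rows that cut $[\ell_0,d]^V$ confine $y$ to that box. They describe the section, and (4) gives b).

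If $n\le Kd$, then $R$ contains all rows. So $O$ is empty, there are no edges, and we obtain a). □

**Theorem 8.** *Given $P$ with $d\ge K^3$ and an interior point, we can find an $\ell_0$-free frame with $d/K^{o(1)}$ variables, in time $K^{O(1)}$ and with probability $K^{-o(1)}$.*

*Proof.* Iterate Proposition 7. In case b) we have $n'/d'\le(\Lambda/K)(n/d)+2$. So case a) occurs within $O(\lambda/\log K)$ iterations, and (1) applies. □

## 5 Finding a Face from a Free Frame

For a family $\Pi$ of sets with sizes between 2 and $r$, put
$$w_q(\Pi)=\sum_{C\in\Pi}q^{|C|-1}.$$
Dividing $q$ by a factor divides this weight by at least that factor. A family of nonempty sets *covers* a hypergraph if every edge contains one of its members.

### 5.1 Sparse Covering Systems

A *clause* on a set $V$ of $m$ variables is an inequality
$$\sum_{v\in A}a_vy_v\ge b,\qquad 2\le|A|\le r,\quad a_v\ge0,\quad b>0.$$
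We call $A$ its *support*, even if some $a_v$ are zero. For a system of clauses, let $H(c)$ be the hypergraph of supports of the clauses that fail at the vector $c$.

A *pinning* is a set $Y$ with values for its variables that satisfy all clauses supported in $Y$. It *pushes $v$ to $c_v$* if $c_v=0$, or if some clause with $v\in A\subseteq Y\cup\{v\}$ fails when $y_v=c_v$ and the other variables have their pinned values.

Let $2^{-N^{O(1)}}\le g<\ell<1$ be powers of two such that all clauses fail at $g\mathbf 1$. Put $j^*=c_0\lambda$ and $\theta_j=r^{-j}$. The *grid* consists of 0 and the numbers in $[g,\ell]$ with at most $1+j^*\log_2r$ significant binary digits. Let $\mathbb V$ consist of 1, the grid, and the multiples of grid points by $1-\theta_j$ for $0\le j\le j^*$. This set depends only on $N$, $g$ and $\ell$, and $|\mathbb V|\le2^{\lambda^2}$.

**Lemma 9.** *Let $K^{-2}\le p\le1/K$, and suppose that $w_p(H(\ell\mathbf 1))\le m$. Put $q=p/(8^r\lambda^2)$. In time $\Lambda$, and with probability at least $8^{-r}$, we can find a pinning $Y$ with values in $\mathbb V$, a set $J$ with $|J|\ge m/8^r$, a vector $c\in\mathbb V^J$, and a family $\Gamma$ of sets of sizes $2,\dots,r$, such that:*

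a) *$Y$ pushes every $v\in J$ to $c_v$;*

b) *$\Gamma$ covers the edges of $H(c)$ inside $J$, and $w_q(\Gamma)\le m$.*

*Moreover, $Y$ is always contained in a set $Y^*$ that contains each variable independently with probability $p$.*

*Proof.* Put $t=p/\lambda^2$. All pinnings come from $O(\lambda\log\lambda)$ samples of rate at most $t$. These can be drawn in advance, which gives $Y^*$.

*Binary search.* We maintain a set $X\subseteq V$, grid values $c_v^-<c_v^+$ for $v\in X$, and a family $\Gamma$. Two properties hold throughout:

- each $v\in X$ is pushed to $c_v^-$ by one of the pinnings found so far;
- $\Gamma$ covers $H(c^+)$ inside $X$, and $w_q(\Gamma)\le m$.

Initially $X=V$, $c^-=0$, $c^+=\ell\mathbf 1$ and $\Gamma=H(\ell\mathbf 1)$, and we have the empty pinning.

In one round, give each $v\in X$ a vertex labelled $c_v^+$. If there are grid values strictly between $c_v^-$ and $c_v^+$, give it a second vertex labelled with their median. The edges are the assignments of labels that violate a clause supported in $X$. Apply Lemma 4 with parameter $t$. Assigning to each accepted variable its smallest accepted label gives a pinning. This pinning pushes each variable to its blocked labels.

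If at least $m/\lambda^2$ of the labels $c_v^+$ are blocked, stop. Return these variables as $J$, with $c=c^+$, the new pinning, and the previous $\Gamma$.

Otherwise delete these variables from $X$. Replace $c_v^-$ by the median if the median is blocked, and replace $c_v^+$ by it if not. None of the new upper labels is blocked. So the fragments of size at least 2, with labels removed, cover the new $H(c^+)$ inside $X$. Their weight is at most $2m\sum_{j\ge1}(\lambda^3q/t)^j\le m$. They form the new $\Gamma$.

After $O(\lambda\log\lambda)$ rounds, $c_v^-$ and $c_v^+$ are adjacent for all $v\in X$, and $|X|=(1-o(1))m$. If at least half of $X$ has $c_v^-=0$, return that part with $c=0$ and $Y=\emptyset$. This is valid because $c^+=g$ there, and all clauses fail at $g\mathbf 1$. Otherwise discard that part. We then have $c^-\ge(1-\theta_{j^*})c^+$ on $X$.

*Closing the gap.* Put $c^j=(1-\theta_j)c^+$ and $q_j=2^{j-j^*}q$. For $j=0,\dots,j^*$ we try to find a cover $\Gamma_j$ of $H(c^j)$ inside $X$ with
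$$\sum_{C\in\Gamma_j,\ C\ni v}q_j^{|C|-1}\le\tfrac12\qquad(v\in X),\tag{7}$$
deleting a few variables from $X$ at each step. For $j=0$ the hypergraph itself will do, since $q_0\le2^{-j^*}$.

Given $\Gamma_j$, put $q'=q_{j+1}$ and let a set $C$ cost $q'^{|C|}$. Consider the fractional problem of covering $H(c^{j+1})$ inside $X$ by nonempty subsets of its edges. Solve it within a factor 2 by Theorem 1, and keep the sets of fractional value at least $2^{-r}$. This gives a cover whose cost is at most $2^{r+1}$ times the fractional optimum.

If this cost is at most $q'm/\lambda^3$, delete the variables that violate (7) for $j+1$, together with the sets that contain them. At most $m/\lambda^2$ variables are lost, and we continue. If we reach $j^*$, then $\Gamma_{j^*}$ covers $H(c^-)$ inside $X$. One of the pinnings from the binary search pushes at least $|X|/\lambda^2$ members of $X$ to $c^-$, and we return these.

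*Pushing past the gap.* Suppose instead that the cost exceeds $q'm/\lambda^3$. By duality there are weights $\nu_A\ge0$ on the edges of $H(c^{j+1})$ inside $X$ with
$$\sum_A\nu_A\ge\frac{q'm}{2^{r+1}\lambda^3},\qquad\sum_{A\supseteq C}\nu_A\le q'^{|C|}\quad(C\ne\emptyset).\tag{8}$$
For each such $A$, fix a clause with support $A$ that fails at $c^{j+1}$. Let $u(A)\in A$ maximize $a_uc_u^+$. Lowering this one variable from $c^+_u$ to $c^j_u$ leaves a left side of at most
$$(1-\theta_j/r)\sum_{v\in A}a_vc_v^+=\sum_{v\in A}a_vc_v^{j+1}<b.\tag{9}$$

Sample $S\subseteq X$ at rate $q_j$. Remove from $S$ the union of all members of $\Gamma_j$ contained in it, obtaining $Y_1$. With the values $c^j$, this is a pinning. Let $H'$ consist of the sets $A\setminus Y_1$, over the clauses supported in $X$ that fail when $Y_1$ has values $c^j$ and the other variables have values $c^+$. By (9), each $A$ in (8) with $u(A)\in Y_1$ contributes an edge.

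We show that $H'$ is expensive to cover. Define
$$L(C)=\sum\{\nu_A:u(A)\in S,\ C\subseteq A\setminus\{u(A)\}\}.$$
For $u\notin C$, (8) gives $\mathbb E[L(C)\mid u\in S]\le2q'^{|C|+1}$. Call $A$ *good* if $u(A)\in Y_1$ and $L(C)\le2^{r+3}q'^{|C|+1}$ for every nonempty $C\subseteq A\setminus\{u(A)\}$. By (7) and Markov's inequality, $A$ is good with probability at least $q_j/4=q'/8$.

A cover of $H'$ must contain one of these sets $C$ for each good $A$. Its cost is therefore at least $(2^{r+3}q')^{-1}\sum_{A\text{ good}}\nu_A$. So the minimum cost has expectation at least
$$\frac{q'm}{2^{2r+7}\lambda^3}\ge4\cdot5^{-r}q'm.$$
It never exceeds $q'm$. Hence it is at least $2\cdot5^{-r}q'm$ with probability at least $2\cdot5^{-r}$.

Apply Lemma 4 to $H'$ with parameter $t$, obtaining $Y_2$. The fragments cover $H'$, and those of size at least 2 cost at most $2\lambda^38^{-r}q'm\le5^{-r}q'm$ in total. So at least $5^{-r}m$ variables are blocked. Return them as $J$, with $c=c^+$ and the family $\Gamma$ from the binary search. The pinning is $Y_1\cup Y_2$, with values $c^+$ on $Y_2$. □

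### 5.2 Reducing Rows to Clauses

A *state* consists of a frame with variables $V$, a power of two $\ell$, a set $\mathcal L$ of *live* rows containing the rows of $V$, and a family $\Pi$ of *forbidden* subsets of $V$ of sizes $2,\dots,r$. A coordinate is *low* if it is less than $\ell$. We require:

**(I1)** $[\ell,1]^V\subseteq P$.

**(I2)** If $y\in[0,1]^V$ satisfies the live rows, and its low coordinates contain no forbidden set, then $y\in P$.

We will always have $\ell\le2^{-\lambda^5}$. Freezing a variable at a value in $[\ell,1]$, and discarding the forbidden sets that contain it, preserves both conditions.

To *shrink* a state, put each variable into a set $W$ independently with probability $2^{-c_0r}$. Let $h=2^{-\lambda^4}$. Freeze the other variables at independent uniform multiples of $h$ in $[1/2,1]$. Use $y_v/h$ as the new variable for $v\in W$, and replace $\ell$ by $\ell/h$. The result is again a state, and w.h.p. $|W|\ge|V|/\Lambda$.

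**Lemma 10.** *Fix $N^{O(1)}$ affine functions and a set $\mathbb V\subseteq[0,1]$ of at most $2^{\lambda^2}$ values, and then shrink. W.h.p. each of the functions $\psi$ has a set $\operatorname{sig}(\psi)$ of at most $r$ new variables with the following property. If $y\in[0,1]^W$ has its coordinates in $\operatorname{sig}(\psi)$ in $\mathbb V$, then setting its other coordinates to zero does not change the sign of $\psi$.*

*Proof.* Let $\alpha$ be the largest absolute coefficient of $\psi$ on a frozen variable. Let $\operatorname{sig}(\psi)$ consist of the variables whose absolute coefficient, before rescaling, exceeds $\alpha$. It has more than $r$ members only if the $r$ largest coefficients all belong to $W$. This has probability $2^{-c_0r^2}\le N^{-c_0}$.

The other new variables contribute at most $|V|h\alpha$. If $\alpha=0$ we are done. Otherwise fix values in $\mathbb V$ for $\operatorname{sig}(\psi)$. One frozen variable has coefficient $\pm\alpha$, so the remaining part of $\psi$ has absolute value at most $|V|h\alpha$ with probability $O(|V|h)$. Take a union bound over the functions and over the at most $2^{r\lambda^2}$ assignments. □

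We next arrange that lowering a single variable is always safe.

**Lemma 11.** *An admissible procedure transforms a state into one with at least $|V|/\Lambda$ variables, the same live rows, and a subfamily of $\Pi$, which also satisfies:*

**(I3)** *All live rows hold at the points of $[0,1]^V$ with at most one low coordinate.*

*The value of $\ell$ is multiplied by $32/h$.*

*Proof.* A live row $k$ with positive coefficient on $v$ can be written as $y_v\ge f_{kv}(y)$, where $f_{kv}$ does not involve $y_v$. The *winner* for $v$ at a point is the row that maximizes $f_{kv}$, with ties broken by index.

Shrink, applying Lemma 10 to all differences $f_{kv}-f_{k'v}$ and to the values $\{\ell,1\}$, for the new $\ell$. On the corners $\{\ell,1\}^W$, the statement "$k$ is the winner for $v$" is now a CNF of width $r$. Freeze variables by the random restriction of Theorem 3. W.h.p. all these formulas have canonical depth less than $s=c_0\lambda$.

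For each remaining $v$, take its winner at the point $\mathbf 1$, and write $f_v$ for the corresponding function. Let $F_v$ be the set of variables queried by the tree of that winner at $\mathbf 1$. Then $|F_v|<s$ and $v\notin F_v$. Mark the variables with probability $1/(2s)$. Let $J$ consist of the marked $v$ for which $F_v$ has no marked member, and freeze the other variables at 1. We have $\mathbb E|J|\ge|V|/\Lambda$.

For $v\in J$, the winner is the same at all corners of $[\ell,1]^J$. By convexity, $f_v=\max_kf_{kv}$ on this whole box. There $0\le f_v\le\ell$, because $y_v\ge0$ is live and (I1) holds. So the absolute values of the linear coefficients of $f_v$ sum to at most $2\ell$, and $|f_v|\le5\ell$ on $[-1,1]^J$.

Take the winners as the new variables:
$$y'_v=s_v\,(y_v-f_v(y)).$$
Here $s_v\in[2,4)$ is chosen so that the normalizing number of the row is a power of two. For $y'\in[0,1]^J$, the equations $y_v=y'_v/s_v+f_v(y)$ define a contraction of $[-1,1]^J$. So this is an invertible change of coordinates, and $|y_v-y'_v/s_v|\le5\ell$.

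Put $\ell'=32\ell$. Then $y_v\le1$, and $y'_v\ge\ell'$ implies $y_v\ge\ell$. This gives (I1). It also gives (I2), because the old rows $y_v\ge0$ remain live.

For (I3), suppose that only $y'_v$ may be low. The other old coordinates lie in $[\ell,1]$, and $f_v(y)\le y_v\le1$. Thus the live rows with positive coefficient on $v$ hold. The others hold at $y_v=1$, and hence also at $y$. □

Conditions (I1)–(I3) survive another shrinking. Perform it, applying Lemma 10 to the live rows. Use the set $\mathbb V$ of Section 5.1, with the new $\ell$, and with $g$ chosen in advance from a bound on the bit lengths.

For a live row $k$, let $\beta_k+\sum_{v\in\operatorname{sig}(k)}a_{kv}y_v$ be the row with its other variables set to zero. The *worst value* of $v\in\operatorname{sig}(k)$ is $\ell$ if $a_{kv}>0$, and 1 otherwise. For each $A\subseteq\operatorname{sig}(k)$ on which the coefficients are positive, substitute the worst values outside $A$. This gives an inequality
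$$\sum_{v\in A}a_{kv}y_v\ge b_{kA}.\tag{10}$$
The *clauses of the state* are the inequalities (10) with $b_{kA}>0$. By Lemma 10 and (I3), they have $|A|\ge2$. By Lemma 10 and (I1), they hold at $\ell\mathbf 1$. We will use the following implication.

**(∗)** *Let $y\in[0,1]^V$, and let $A$ as above contain all low variables of $\operatorname{sig}(k)$ with positive coefficient. If (10) holds at some $c\in\mathbb V^A$ with $c\le y_A$, then $\varphi_k(y)\ge0$.*

Indeed, move $y_A$ to $c$ and the rest of $\operatorname{sig}(k)$ to its worst values. This does not increase $\varphi_k$, and Lemma 10 gives the sign at the resulting point.

### 5.3 Eliminating the Live Rows

**Proposition 12.** *Let a state satisfy $w_q(\Pi)\le|V|$, where $K^{-3/2}\le q\le1/K$. An admissible procedure finds a new state with*
$$|V'|\ge\frac{|V|}{\Lambda},\qquad|\mathcal L'|\le\frac{\Lambda}{K}|\mathcal L|+|V'|,\qquad w_{q/\Lambda}(\Pi')\le|V'|,\qquad\ell'\le2^{3\lambda^4}\ell.$$

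*Proof.* Apply Lemma 11, shrink, and form the clauses. Let $m\ge|V|/\Lambda$ be the number of variables left. Choose $p=q/\Lambda$ so that $w_p(\Pi)\le100^{-r}m$. For each $C\in\Pi$, add the dummy clause $0\ge1$ with support $C$. Apply Lemma 9, obtaining $Y\subseteq Y^*$, $J$, $c$ and $\Gamma$. Note that $Y$ contains no forbidden set.

Call $v$ *spoiled* if $v\in Y^*$, or if $v\in C\subseteq Y^*\cup\{v\}$ for some $C\in\Pi$. Consider three quantities determined by $Y^*$.

- The number of spoiled variables has mean at most $pm+rw_p(\Pi)$.
- The number of live rows $k$ with $\operatorname{sig}(k)\cap Y^*\ne\emptyset$ has mean at most $rp|\mathcal L|$.
- The sum of $p^{|D|-1}$ over $D\subseteq C\in\Pi$, with $|D|\ge2$ and $C\setminus D\subseteq Y^*$, has mean at most $2^rw_p(\Pi)$.

With probability at least $8^{-r}/2$, Lemma 9 succeeds and each quantity is at most $10\cdot8^r$ times its bound. Remove the spoiled variables from $J$. At least half of $J$ remains, and the pushes of its members come from genuine clauses. For each $v\in J$ with $c_v>0$, choose a pushing clause, with row $k_v$ and support $A_v$.

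Independently and with equal probabilities, keep each variable, freeze it at $\ell$, or freeze it at 1. Let $V'$ consist of the kept $v\in J$ for which $c_v=0$, or for which all of $A_v$ is kept and all of $\operatorname{sig}(k_v)\setminus A_v$ is frozen at its worst values. Then $\mathbb E|V'|\ge3^{-r}|J|$. Let $Y'$ be the kept part of $Y$, and freeze it at its pinned values. Freeze all other kept variables outside $V'$ at 1.

Let $\mathcal L'$ consist of the rows of $V'$ and of the live rows $k$ for which $\operatorname{sig}(k)$ meets $Y'$. Let
$$\Pi'=\{C\in\Gamma:C\subseteq V'\}\ \cup\ \{C\setminus Y':C\in\Pi,\ C\subseteq Y'\cup V'\}.$$
These sets have size at least 2, since $Y$ contains no forbidden set and no member of $V'$ is spoiled. The numerical bounds follow from the estimates above.

To check (I1), let $y\in[\ell,1]^{V'}$. For an old live row $k$, apply (∗) with $A$ the set of variables of $\operatorname{sig}(k)\cap Y'$ that have positive coefficient. The row holds because $Y$ is a pinning. The old (I2) then gives $y\in P$.

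To check (I2), let $y\in[0,1]^{V'}$ satisfy $\mathcal L'$, with no member of $\Pi'$ entirely low. Take $v\in V'$ with $c_v>0$. Since $|A_v|\ge2$, the row $k_v$ belongs to $\mathcal L'$. By Lemma 10 it is negative at $y_v=c_v$, whatever the other coordinates in $[0,1]^{V'}$. Hence $y\ge c$ on $V'$.

Now take an old live row $k\notin\mathcal L'$. Let $A$ be the set of low variables of $\operatorname{sig}(k)$ with positive coefficient. Then $A\subseteq V'$, and $A$ contains no member of $\Gamma$. So (10) holds at $c$, and the row holds by (∗). Finally, no member of $\Pi$ is entirely low, by the definition of $\Pi'$. The old (I2) gives $y\in P$. □

**Theorem 13.** *Given $P$ with $d\ge K^3$ and an interior point, we can find a point on a face of codimension at least $d/K^2$, in time $K^{O(1)}$ and with probability at least $K^{-2}$.*

*Proof.* Start with the frame of Theorem 8, with all rows live, $\Pi=\emptyset$ and $q=1/K$. Iterate Proposition 12. The ratio $\rho=|\mathcal L|/|V|$ satisfies $\rho'\le(\Lambda/K)\rho+1$, so it is at most 2 after $O(\lambda/\log K)$ levels. By (1), we then have $|V|\ge d/K^{o(1)}$ and $q=K^{-1-o(1)}$. Since we started from $\ell_0=2^{-\lambda^6}$, the bound $\ell\le2^{-\lambda^5}$ holds throughout.

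Apply Lemma 11, shrink and form the clauses once more. If $m$ variables remain, there are at most $\Lambda m$ clauses. Add their supports to $\Pi$, and choose $q^*=q/\Lambda$ so that $w_{q^*}(\Pi)\le m/2$. Sample the variables at rate $q^*$, and delete one variable from each member of $\Pi$ contained in the sample. The remaining set $S$ has expected size at least $q^*m/2$. So $|S|\ge q^*m/4\ge d/K^2$ with probability at least $q^*/4$.

Put $y=0$ on $S$ and $y=1$ elsewhere. Since $S$ contains the support of no clause, the live rows hold by (∗). By (I2), $y\in P$. The overall probability of success is $K^{-1-o(1)}$. □

## 6 Rounding to a Vertex

We first check that the numbers stay short. All coordinate expressions are recomputed from the original rows and from the equations defining the current subspace.

In Section 4 those equations have the forms $\varphi_v=h_v$, $\varphi_v=\ell_0h_v$ and $\sum_{v\in J}\varphi_v/h_v=|J|$. Each $h_v$ has $O(\lambda^7)$ significant bits. One iteration changes the values of the retained rows by factors between $e^{-O(\mu)}$ and $e^{O(\mu)}$, where $\mu=N^{o(1)}$. So the equations have a fixed polynomial size.

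In Section 5 each new equation sets an original row equal to a dyadic number. Suppose that these numbers and the $h_v$ have at most $E$ bits. Then the clauses, the number $g$, and the dyadic numbers of the next level need $O(E)+N^{O(1)}$ bits. There are $o(\lambda)$ levels, so $E$ stays polynomial.

Between applications of Theorem 13 we shorten the point. Choose $L=N^{O(1)}$, with $2^L>d+1$, such that:

- every positive slack at a vertex of $P$ is at least $2^{-L}$;
- projecting onto a nonempty subspace $\{\varphi_k=0:k\in T\}$ changes each slack by at most $2^L$ times the largest slack in $T$.

One of the intervals $(2^{-3(j+1)L},2^{-3jL})$, $1\le j\le n+1$, contains no slack of the current point. Let $T$ be the set of rows whose slack lies below it. The point is a convex combination of vertices, one of which has weight at least $1/(d+1)$. All rows of $T$ vanish at that vertex, so their equations are consistent. Project onto them. The other slacks remain at least $2^{-3jL-1}$, so we can round the free coordinates to a fixed polynomial precision. The result lies in the relative interior of a face, and all previously tight rows are still tight.

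**Theorem 14.** *Let $\min\{c^Tx:Ax=b,\ x\ge0\}$ be a rational linear program with finite optimum, let $x^0$ be a feasible solution, and let $N$ be their total bit length. A Las Vegas algorithm finds a basic feasible solution $x$ with*
$$c^Tx\le c^Tx^0\qquad\text{and}\qquad\operatorname{supp}(x)\subseteq\operatorname{supp}(x^0),$$
*using $N^{O(1)}$ processors and expected parallel time $2^{O(\log^{3/4}N\log\log N)}$.*

*Proof.* Delete the variables outside $\operatorname{supp}(x^0)$. Add the equations $c^Tx=c^Tx^0$ and $\mathbf 1^Tx=\mathbf 1^Tx^0$. We obtain a bounded polytope with $x^0$ in its relative interior.

While the current face has dimension $d\ge K^3$, run $K^3$ copies of Theorem 13 on it. An output can be verified in NC, and we repeat if all copies fail. When $d<K^3$, move along a line to the boundary instead. Shorten the point after every move. We reach a vertex after $O(K^2\lambda+K^3)$ moves, in expected time $K^{O(1)}$.

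Without the two added equations, this point lies on a face of dimension at most 2. On a face of positive dimension, choose a direction that does not increase the cost and has a negative coordinate. Such a direction exists because the optimum is finite. At most two moves to the boundary in such directions finish the computation. □

## 7 Applications

The following corollaries have the randomized time and processor bounds of Theorem 14.

**Corollary 15.** *Given a convex combination of rational points, with rational coefficients, we can express the same point exactly as a convex combination of an affinely independent subset of them.*

*Proof.* Apply Theorem 14, with zero cost, to the equations for the coefficients. □

**Corollary 16.** *For fixed $\varepsilon>0$, we can find a vertex whose value is within a factor $1\pm\varepsilon$ of optimal for any packing or covering linear program with finite optimum.*

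*Proof.* Apply Theorem 1, add slack variables, and apply Theorem 14. □

The last corollary provides the vertex property used in [22, 16], in the presence of arbitrary side constraints.

**Corollary 17.** *Let $x^0$ be a rational fractional assignment of $n$ jobs to unrelated machines. Let $F_1,\dots,F_D$ be rational linear functions of the assignment, with coefficients of any sign, such as loads, costs or other resources. We can find a fractional assignment $x$, supported within $x^0$, with $F_i(x)=F_i(x^0)$ for all $i$, in which at most $D$ jobs are split.*

*Proof.* There are $n+D$ equations, so a basic solution has at most $n+D$ positive variables. Every job uses at least one of them, and every split job at least two. □

## 8 Conclusions

Once a feasible solution of a linear program with finite optimum is known, an exact vertex that is at least as good can be found in subpolynomial parallel time. In particular, this task is not P-hard under NC reductions, unless every problem in P has a randomized parallel algorithm with polynomially many processors and time $N^{o(1)}$.

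Our method does not give polylogarithmic time. Each iteration of the two loops loses a factor $\Lambda$ in dimension, and the exponent $3/4$ comes from balancing these losses against $K$. It remains open whether the problem is in RNC, and whether the present bound can be attained deterministically.
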